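# Stochastic Complexities of Path-Observed Linear Networks on Arbitrary Graphs, with an Application to Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduced rank regression, deep linear networks, linear recurrent networks and weighted automata all multiply matrices along the paths of a directed graph. We consider an arbitrary finite graph, with cycles allowed. We assume that the response along each path, up to length twice the number of hidden units, is observed separately. For all widths and at every true parameter, we determine the maximum pole of the local zeta function and its order. The learning coefficient is half the local codimension of the set of true parameters, and it is given by an explicit quadratic minimization. The order is the largest size of a chain of invariant subspaces attaining the minimum.

We apply the result to one long sequence from a stationary hidden Markov source which emits $L$ letters on its transitions. The true source is positive and linearly minimal with $r$ states, and the learner has $H>r$ states. For a compactly supported prior on positive sources which is positive at a split copy of the truth, the stochastic complexity is $\frac12(L-1)Hr\log n-\log\log n+O(1)$.

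**Key words and phrases.** Stochastic complexity, local learning coefficient, zeta function, deep linear networks, recurrent networks, hidden Markov sources, quiver representations.

## 1 Introduction

When a learning machine has redundant hidden units, its true parameters form a singular set. Take the machine $y=CBx$ with $B\in\mathbf R$ and $C\in\mathbf R^2$, and let the true function be zero. The true parameters are the union of the plane $\{B=0\}$ and the line $\{C=0\}$. By Watanabe (2001), the average stochastic complexity has the form

$$F(n)=\lambda\log n-(m-1)\log\log n+O(1).$$

A prior concentrated near the origin gives $\lambda=1/2$. A prior concentrated near another point of the line gives $\lambda=1$. In both cases $2\lambda$ is the local codimension of the true set. For a general singular machine, the codimension is only an upper bound for $2\lambda$.

Aoyagi & Watanabe (2005) found $\lambda$ and $m$ for reduced rank regression by recursive blowing-ups. Aoyagi (2024) extended the calculation to deep linear networks. Lehalleur & Rimányi (2024) computed the codimension of the true set of a deep linear network and, by comparison with Aoyagi's formula, found that it equals $2\lambda$.

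These results give the smallest value over all true parameters. The value at a given parameter, called the local learning coefficient, is used to study trained networks (Lau et al. (2023)). The preprint arXiv:2612.21638 determines it at every true parameter of reduced rank regression, and at the origin for a product of three matrices. Muta & Imaizumi (2026) calculate it at particular points for three matrices. For hidden Markov models, bounds on the stochastic complexity appear in Liu & Narayan (1994), Yamazaki & Watanabe (2005) and Gassiat & Rousseau (2014).

This paper gives $\lambda$ and $m$ for every finite directed graph and at every true parameter, provided that the paths are observed separately. Reduced rank regression is the graph with one vertex and no arrow. A deep linear network is a chain, and a recurrent network is a vertex with loops. The equality between $2\lambda$ and the codimension holds throughout this class. As consequences we obtain the local learning coefficients of deep linear networks of any depth, and the stochastic complexity of the hidden Markov sources described in the abstract.

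The proof constructs no desingularization. We attach to each parameter the ellipsoid of hidden states which the inputs can excite, and we count parameters according to the shape of this ellipsoid. The logarithm of the count is a sum over scales, and each scale contributes a codimension.

This is a real analogue of the jet counting of Mustață (2002). We also use ideas from realization theory (Schützenberger (1961), Kalman (1963)), the local description of quiver representations (Le Bruyn & Procesi (1990)), and forests of paths (Engel & Reineke (2009)).

## 2 Bayesian learning models

Let $p(X|w)$ be a learning machine, $w_0$ a true parameter, and $\psi$ a smooth prior density with compact support. For a sample $X^n$ from the true distribution, the average stochastic complexity is

$$F(n)=-E\log\int\frac{p(X^n|w)}{p(X^n|w_0)}\psi(w)\,dw .$$

Let $K(w)$ be the Kullback information of one observation. Let $-\lambda$ be the maximum pole of $J(z)=\int K(w)^z\psi(w)dw$, and let $m$ be its order. For independent samples in analytic regression with Gaussian noise and bounded inputs, Watanabe (2001, 2009) proved

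$$F(n)=\lambda\log n-(m-1)\log\log n+O(1). \tag{1}$$

Suppose that $K(w_*)=0$. We write $\lambda(w_*)$ and $m(w_*)$ for the values obtained when $\psi(w_*)>0$ and $\psi$ is supported in a sufficiently small neighborhood of $w_*$.

The notation $f\lesssim g$ means $f\le cg$ for a positive constant $c$. The notation $f\asymp g$ means that both $f\lesssim g$ and $g\lesssim f$ hold. For symmetric matrices these symbols refer to quadratic forms.

## 3 Resolution of singularities

**Theorem 1 (Hironaka (1964)).** *Let $f\not\equiv0$ be real analytic near a point. There is a proper analytic map from a manifold onto a neighborhood of the point, which is an isomorphism outside $f^{-1}(0)$, such that the pull-back of $f$ is locally a monomial times a nonvanishing function.*

We need two standard consequences.

**(V)** The pair $(\lambda(w_*),m(w_*))$ is characterized by

$$\mathrm{vol}\{w\in\mathcal U: K(w)\le\varepsilon^2\}\asymp\varepsilon^{2\lambda(w_*)}(\log 1/\varepsilon)^{m(w_*)-1}\qquad(\varepsilon\to0)$$

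for all sufficiently small neighborhoods $\mathcal U$ of $w_*$ (Watanabe (2009), Chapter 7).

**(A)** Let $f,g\ge0$ be analytic. If $f$ vanishes to at least the same order as $g$ along every analytic arc, then $f\lesssim g$ on compact sets.

To prove (A), apply Theorem 1 to $fg$. Arcs which cross a coordinate hyperplane at a general point show that the monomial of $g$ divides that of $f$. Properness then gives a uniform constant.

## 4 Learning curves of linear networks on graphs

Fix a finite directed graph. Loops and multiple arrows are allowed. The vertex $v$ has $H_v$ hidden units, $M_v$ inputs and $N_v$ outputs, and any of these numbers may be zero. Put $|H|=\sum_vH_v$.

A *network* $w=(A_a,B_v,C_v)$ consists of

- an $H_v\times H_u$ matrix $A_a$ for each arrow $a:u\to v$,
- an $H_v\times M_v$ matrix $B_v$ and an $N_v\times H_v$ matrix $C_v$ for each vertex $v$.

For a path $\gamma$ from $u$ to $v$ of length $|\gamma|\ge0$, let $A_\gamma$ be the product of the matrices along $\gamma$. Put

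$$T_\gamma(w)=C_vA_\gamma B_u,\qquad \Phi_\ell(w)=\sum_{|\gamma|\le\ell}\|T_\gamma(w)\|^2 .$$

We call $T_\gamma$ the *response* along $\gamma$. The group $\prod_vGL(H_v)$ acts by change of basis and preserves all responses.

A learning machine with parameter $w$ is *path-observed* if $K\not\equiv0$ and, for some $\ell\ge2|H|$,

$$K(w)\asymp\sum_{|\gamma|\le\ell}\|T_\gamma(w)-T_\gamma(w_0)\|^2 \tag{2}$$

on bounded sets.

For example, let the input be a pair $(\gamma,x)$ and let $y=T_\gamma(w)x$ plus standard Gaussian noise. Suppose that each path of length at most $\ell$ has positive probability, and that, given $\gamma$, the vector $x$ is bounded with positive definite second moment. Then (1) and (2) hold.

An *input word* is a path $\gamma$ from some vertex $u$ together with a column index $i$ of $B_u$. Its *state* is $A_\gamma B_ue_i$.

**Lemma 1.** *If $\ell\ge|H|$, then $\Phi_{\ell'}\lesssim\Phi_\ell$ on bounded sets for every fixed $\ell'$.*

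*Proof.* Along an analytic arc, the entries of $w$ lie in the ring $\mathbf R\{t\}$. Let $\Lambda$ be the module generated by all states. It is free of rank at most $|H|$.

In $\Lambda/t\Lambda$, the span of the states of length at most $j$ grows strictly with $j$ until it becomes invariant, and then it is the whole space. By Nakayama's lemma, the states of length at most $|H|$ generate $\Lambda$. Hence the entries of every response are $\mathbf R\{t\}$-linear combinations of entries of responses of length at most $|H|$. Now apply (A). Q.E.D.

The difference $T_\gamma(w)-T_\gamma(w_0)$ is the response of a direct sum with $2|H|$ units. So Lemma 1 applies to (2). In particular, $K(w)=0$ implies that all responses are the true ones.

A family of subspaces $S=(S_v)$, $S_v\subset\mathbf R^{H_v}$, is *invariant* if $A_aS_u\subset S_v$ for every arrow $a:u\to v$. Its dimension is the vector $\dim S=(\dim S_v)$. We use two such families.

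- $R(w)$ is the smallest invariant family containing the columns of all $B_v$.
- $Z(w)$ is the largest invariant family on which all $C_v$ vanish.

The network is *reachable* if $R(w)$ is the whole space. It is *minimal* if, in addition, $Z(w)=0$.

The network induced on $R/(R\cap Z)$ is minimal and has the same responses. Let $\theta^0=(A^0,B^0,C^0)$ be this network for $w_0$, and let $r=(r_v)$ be its widths. The number $r_v$ is the rank of the matrix of all responses passing through $v$, so it is the same for all true parameters. Put

$$h_v=H_v-r_v,\qquad M'_v=M_v+\sum_{a:u\to v}r_u-r_v,\qquad N'_v=N_v+\sum_{a:v\to u}r_u-r_v,$$

$$d=\sum_vr_v(M'_v+N_v).$$

For an integer vector $s$ with $0\le s\le h$, put

$$\mu_v(s)=M'_v+\sum_{a:u\to v}s_u-s_v,\qquad f(s)=\sum_v\bigl\{\mu_v(s)(h_v-s_v)+N'_vs_v\bigr\}.$$

We call $s$ *attainable* if it can be obtained from $0$ by steps $t\to t+e_v$, each taken when $\mu_v(t)>0$.

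### Main Theorem

*Consider a path-observed machine, and let $w_*$ be any parameter with $K(w_*)=0$. Let $\mathcal S$ be the set of invariant families $S$ of $w_*$ such that*

$$R(w_*)\cap Z(w_*)\subset S\subset Z(w_*)$$

*and $\dim S$ is attainable. Put $f_*=\min_{S\in\mathcal S}f(\dim S)$.*

1. *We have $\lambda(w_*)=(d+f_*)/2$.*
2. *The order $m(w_*)$ is the largest $m$ for which there is a chain $S^1\subsetneq\cdots\subsetneq S^m$ in $\mathcal S$ with $f(\dim S^j)=f_*$ for all $j$.*
3. *The number $2\lambda(w_*)$ is the codimension of the real set $K^{-1}(0)$ at $w_*$.*
4. *Suppose that $\psi$ is positive at a point which equals $\theta^0\oplus0$ in some basis. Then the maximum pole $-\lambda$ of $J(z)$ is given by*
$$2\lambda=d+\min\{f(s): 0\le s\le h,\ s\text{ attainable}\}.$$
*Its order is the largest size of a chain of minimizers in the coordinatewise order.*

The proof uses three more lemmas and the following terms. Words of length zero are *roots*. A *child* of a word is its extension by one arrow. A *forest* is a finite set of words which contains the parent of each of its non-root members. Its *type* counts the words ending at each vertex.

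Every reachable network has a forest whose states form a basis at each vertex. To construct it, keep adding a root or a child whose state is outside the current span. When this is no longer possible, the span is invariant and contains the inputs, so it is the whole space.

The first lemma removes the true network. For one vertex and no arrow it is Lemma 5 of Aoyagi & Watanabe (2005).

**Lemma 2.** *Near $w_*$ there are analytic coordinates $(\zeta,\theta,w')$ such that*

$$K\asymp|\theta-\theta^0|^2+\Phi_\ell(w').$$

*Here $\theta$ has $d$ components, and $w'=(A',B',C')$ is a network with widths $h$, inputs $M'$ and outputs $N'$. If $w'_*$ corresponds to $w_*$, then $Z(w'_*)$ is identified with $Z(w_*)$, compatibly with the arrows. Under this identification, $R(w'_*)=R(w_*)\cap Z(w_*)$.*

*Proof.* Choose a forest $\mathcal P$ of input words whose states form bases for $\theta^0$. Apply the same construction to the transposed network. This gives a forest $\mathcal Q$ of output words whose row vectors $e_i^TC^0A^0_\gamma$ form bases of the dual spaces.

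For any $w$, collect the states of $\mathcal P$ in $H_v\times r_v$ matrices $U_v(w)$, and the rows of $\mathcal Q$ in $r_v\times H_v$ matrices $V_v(w)$. Write $U^0,V^0$ for these matrices at $\theta^0$. The entries of $V_vU_v$ are entries of responses. Hence $V_vU_v=V^0_vU^0_v$ at $w_*$, and this product is invertible near $w_*$.

*(Coordinates)* The map $w\mapsto\zeta=(U,\ker V)$ commutes with changes of basis. Changes of basis act transitively on pairs consisting of a frame and a complementary subspace. A local section of this action therefore identifies the parameter space locally with the product of the $\zeta$-space and

$$\Sigma=\Bigl\{w:\ U=\begin{pmatrix}U^0\\0\end{pmatrix},\ V=(V_1\ \ 0),\ V_1\text{ invertible}\Bigr\}.$$

The responses do not depend on $\zeta$.

On $\Sigma$, split all matrices into blocks according to $H=r+h$. Put $\theta=(A_{11},B_1,C_1)$ and $A'=A_{22}$. At each $v$, place side by side the matrices $B_v$ and $A_a\binom{U^0_u}{0}$ for $a:u\to v$. By induction on the length of words, the condition on $U$ fixes exactly the $r_v$ columns indexed by $\mathcal P$. The other $M'_v$ columns are free, and we let $B'_v$ be their lower block. Their upper blocks and $C_1$ are the $d$ free coordinates of $\theta$.

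Let $V^\theta$ be the matrix $V$ of the small network $\theta$. At each $v$, stack the matrices $C_{v,2}$ and $V^\theta_uA_{a,12}$ for $a:v\to u$. By the same induction, the second block of $V$ vanishes exactly when the $r_v$ rows indexed by $\mathcal Q$ vanish. In that case $V_1=V^\theta$. Let $C'_v$ consist of the other $N'_v$ rows. Then $(\theta,A',B',C')$ are coordinates on $\Sigma$.

*(Ideals)* In the ring of analytic germs on $\Sigma$, let $I$ be generated by the entries of all $T_\gamma(w)-T_\gamma(\theta^0)$. Let $I'$ be generated by the entries of $\theta-\theta^0$ and of all $T_\gamma(w')$. We show that $I=I'$.

Expand $CA_\gamma B$ in blocks. Every term which visits the second block contains a factor

$$(A_{12}\text{ or }C_2)\,A'_{\gamma'}\,(A_{21}\text{ or }B_2),$$

whose entries lie in $I'$. The remaining term is $T_\gamma(\theta)$. Thus $I\subset I'$.

For the converse, calculate modulo $I$. Let $\mathcal Z$ be the module of vectors killed by all $CA_\gamma$. It is invariant. It lies in the second block, because $V_1$ is invertible. So $A_{12}$ and $C_2$ vanish on $\mathcal Z$, and $A$ acts on it as $A'$.

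If a linear combination of true states vanishes, then the same combination of states of $w$ belongs to $\mathcal Z$. Therefore a word with state $x$ and true state $x^0$ satisfies

$$x-\begin{pmatrix}x^0\\0\end{pmatrix}=x-U(U^0)^{-1}x^0\in\mathcal Z .$$

Apply this to the roots and to the children of $\mathcal P$. We obtain $B_1=B^0$ and $A_{11}=A^0$, and the columns of $B'$ lie in $\mathcal Z$. It follows that $C'A'_\gamma B'=0$. Finally, $CU=C^0U^0$ gives $C_1=C^0$. Hence $I'\subset I$.

Both ideals are finitely generated. Their equality and Lemma 1 give the stated comparison for $K$.

At the point $w_*$, the same argument shows that $Z(w_*)$ is the largest $A'$-invariant family in the second block killed by $A_{12}$ and $C_2$. This is $Z(w'_*)$. Since $R(w'_*)\subset Z(w'_*)$, we also have $R(w_*)=\mathbf R^r\oplus R(w'_*)$. This proves the last assertion. Q.E.D.

From here to the end of the section, networks have inputs $M'$ and outputs $N'$.

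**Lemma 3.**

(a) *The width vector of a reachable network is attainable.*

(b) *If $s^1\le\cdots\le s^m$ are attainable, then there are nested forests of these types.*

*Proof.* For a forest of type $t$, the number of roots and children which end at $v$ and do not belong to the forest is $\mu_v(t)$. Hence the attainable vectors are exactly the types of forests. This proves (a).

For (b), take a forest of type $s$ and an attainable $s'\ge s$ with $s'\ne s$. In a sequence of steps from $0$ to $s'$, consider the first step $t\to t+e_v$ which leaves the box $\{t\le s\}$. Then $t\le s$ and $t_v=s_v<s'_v$. So $\mu_v(s)\ge\mu_v(t)>0$, and the forest can be enlarged to type $s+e_v\le s'$. Repeating this proves (b). Q.E.D.

A forest defines a reachable network whose basis vectors are its words. Each arrow sends a word to the corresponding child, and each input is sent to the corresponding root. Words outside the forest are replaced by zero.

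Next we introduce scales. Let $\varepsilon=2^{-b}$, where $b$ is a positive integer. At each vertex choose integers $0\le k_{v,1}\le\cdots\le k_{v,h_v}\le b$, and put

$$D_v=\mathrm{diag}(2^{-k_{v,i}}),\qquad s_v(y)=\#\{i:k_{v,i}\le y\}\quad(y=0,\dots,b-1).$$

Let $\eta$ be the Haar probability measure of $\mathcal O=\prod_vO(h_v)$. With operator norms, define

$$|g|_k=\max\{\|D^{-1}gD\|,\|DgD^{-1}\|\},\qquad \mathcal O_k(c)=\{g\in\mathcal O:|g|_k\le c\},$$

$$\mathcal B_k(c)=\{(A,B,C):\ \|A\|,\ \|D^{-1}AD\|,\ \|D^{-1}B\|,\ \varepsilon^{-1}\|CD\|\le c\}.$$

The conditions are imposed at all vertices and arrows. On $\mathcal B_k(c)$ we have $\Phi_\ell\lesssim\varepsilon^2$.

**Lemma 4.** *For fixed $c>0$ and $c'\ge2$, uniformly in $b$ and $k$,*

$$\frac{\mathrm{vol}\,\mathcal B_k(c)}{\eta(\mathcal O_k(c'))}\asymp2^{-\sum_yf(s(y))}.$$

*Proof.* Up to constant factors, $\mathcal B_k(c)$ is a box. Its sides for the $(i,j)$ entries of $A_a$, $B_v$ and $C_v$ are

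$$2^{-(k_{v,i}-k_{u,j})_+},\qquad 2^{-k_{v,i}},\qquad 2^{-(b-k_{v,j})}. \tag{3}$$

The number $(k-k')_+$ counts the integers $y$ with $k'\le y<k$. So the volume is comparable to $2^{-\sum_yf_1(s(y))}$, where

$$f_1(s)=\sum_{a:u\to v}s_u(h_v-s_v)+\sum_v\{M'_v(h_v-s_v)+N'_vs_v\}.$$

The norm $|\cdot|_k$ is submultiplicative, invariant under transposition, and comparable to $\max|g_{ij}|2^{|k_i-k_j|}$. Use the exponential and logarithmic series between skew-symmetric and orthogonal matrices. For a small fixed $\delta>0$ they give

$$\eta\{g:|g-1|_k\le\delta\}\asymp\prod_v\prod_{i<j}2^{-|k_{v,i}-k_{v,j}|}=2^{-\sum_yf_2(s(y))},\qquad f_2(s)=\sum_vs_v(h_v-s_v).$$

The set $\mathcal O_k(c')$ contains this small ball. It is also covered by a bounded number of its translates. Indeed, it can be divided into a bounded number of pieces of $|\cdot|_k$-diameter at most $\delta/c'$, and two points $g,g_0$ of one piece satisfy $|g_0^Tg-1|_k\le\delta$.

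Since $f=f_1-f_2$, the lemma follows. Q.E.D.

### Proof of Main Theorem

Apply Lemma 2, and write $w=(A,B,C)$ and $w_*$ in place of $w'$ and $w'_*$. Now $\mathcal S$ consists of the invariant families of attainable dimension which contain the columns of $B_*$ and are killed by $C_*$. It contains $R(w_*)$ by Lemma 3(a).

Let $m$ be the chain size in statement 2. The coordinates $\theta$ contribute a factor $\varepsilon^d$ to the volume. By (V), statements 1 and 2 follow if

$$\mathrm{vol}\{w\in\mathcal U:\Phi_\ell(w)\le\varepsilon^2\}\asymp2^{-bf_*}b^{m-1} \tag{4}$$

for every sufficiently small neighborhood $\mathcal U$ of $w_*$.

Define the matrices

$$G_v(w)=\varepsilon^2 1+\sum_{\gamma:u\to v,\ |\gamma|\le\ell}A_\gamma B_uB_u^TA_\gamma^T,\qquad E_v=G_v^{1/2}.$$

We call the sum over paths the *Gram matrix* of the network. It is positive definite at every vertex exactly when the network is reachable.

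*(Upper bound)* Let $w$ lie in a fixed bounded neighborhood of $w_*$, with $\Phi_\ell(w)\le\varepsilon^2$. Then $\|E^{-1}B\|\le1$ and $\|CE\|\lesssim\varepsilon$.

Apply Lemma 1 with an arbitrary unit row vector $z$ at $v$ as the only output. It gives $|zA_aE_u|\lesssim|zE_v|$ for $a:u\to v$. Thus $\|E^{-1}AE\|\lesssim1$.

The eigenvalues of $E$ lie between $\varepsilon$ and a constant. After an orthogonal change of basis, $E$ is diagonal and $E\asymp D$ for some $k$. In this basis $w\in\mathcal B_k(c)$, with a fixed $c$.

The set $\mathcal O_k(2)$ maps $\mathcal B_k(c)$ into $\mathcal B_k(4c)$. So every $w$ whose $\mathcal O$-orbit meets $\mathcal B_k(c)$ satisfies

$$\eta\{g:gw\in\mathcal B_k(4c)\}\ge\eta(\mathcal O_k(2)).$$

Integrate over $w$ and use Lemma 4. The parameters belonging to a given $k$ have volume

$$\lesssim2^{-\sum_yf(s(y))}. \tag{5}$$

We now restrict the $k$ which can occur. The increasing sequence $s(y)$ is constant on at most $|h|+1$ runs. Call a run *long* if its length is at least a constant $y_0$, to be chosen. For $y$ in a long run, let $S$ be spanned by the coordinates with $k_{v,i}\le y$. The families $S$ of the long runs are nested.

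First, $\dim S$ is attainable. The bounded network $(E^{-1}AE,E^{-1}B)$ has Gram matrix $1-\varepsilon^2E^{-2}$, whose $S$-block is $1+O(4^{-y_0})$. Its entries leading from $S^\perp$ into $S$ are $O(2^{-y_0})$, because $A$ is bounded. Hence the network obtained by deleting $S^\perp$ has Gram matrix $1+O(2^{-y_0})$. For large $y_0$ it is reachable, and Lemma 3(a) applies.

Second, by (3), the following blocks are $O(2^{-y_0})$: the block of $A$ from $S$ to $S^\perp$, the component of $B$ in $S^\perp$, and the restriction of $C$ to $S$. There are finitely many chains of dimension vectors, and each corresponding space of flags is compact. Therefore, if $y_0$ is large and $\mathcal U$ is small, the dimensions of the long runs are realized by a chain for which these blocks of $w_*$ vanish exactly. That chain lies in $\mathcal S$.

Fix such $y_0$ and $\mathcal U$. Every long run has $f\ge f_*$, and at most $m$ long runs have equality.

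Sum (5) over $k$, that is, over the values and lengths of the runs, and take out the factor $2^{-bf_*}$. The short runs contribute a bounded factor. Each long run with $f>f_*$ contributes a convergent geometric series. The lengths add up to $b$, so the runs with $f=f_*$ have $O(b^{m-1})$ choices. This proves the upper bound in (4).

*(Lower bound)* Take a minimizing chain $S^1\subsetneq\cdots\subsetneq S^m$ in $\mathcal S$, and choose orthonormal coordinates adapted to it. Choose integers

$$0=\kappa_0<\kappa_1<\cdots<\kappa_m=b$$

whose consecutive differences are at least a constant $y_1$. For large $b$ there are $\asymp b^{m-1}$ choices. Let $k=\kappa_{j-1}$ on the coordinates which first appear in $S^j$, and let $k=b$ outside $S^m$. Then $f(s(y))=f_*$ for all $y$.

Add to each entry of $w_*$ its side length (3) multiplied by a number $\xi_{ij}\in[-\delta,\delta]$. The resulting $w$ lies within $O(\delta)$ of $w_*$. It also lies in $\mathcal B_k(c)$, because the chain belongs to $\mathcal S$. Moreover,

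$$(D^{-1}AD,\,D^{-1}B)=(A^\xi,B^\xi)+O(2^{-y_1}).$$

Here $B^\xi=B_*+\xi$. An entry of $A^\xi$ equals the entry of $A_*+\xi$ if it does not decrease $k$, and equals zero otherwise. Thus $(A^\xi,B^\xi)$ does not depend on the $\kappa_j$. As $\xi$ varies, it fills a set with nonempty interior in the linear space of networks whose arrows never decrease $k$.

By Lemma 3(b), there are nested forests of types $\dim S^j$. The network of the largest forest, extended by zero, belongs to this linear space. The $S^m$-block of its Gram matrix is positive definite. The determinant of this block is a polynomial. So there is a fixed closed ball of $\xi$ on which the $S^m$-block of the Gram matrix of $(A^\xi,B^\xi)$ is positive definite.

Let $\mathcal G_k$ be the corresponding set of $w$. Then $\mathrm{vol}\,\mathcal G_k\asymp\mathrm{vol}\,\mathcal B_k(c)$.

Take $y_1$ large. On $\mathcal G_k$, the matrix $D^{-1}GD^{-1}$ is the sum of two bounded positive semidefinite matrices. One is $\varepsilon^2D^{-2}$, which is the identity outside $S^m$. The other is uniformly positive definite on $S^m$. Hence

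$$G(w)\asymp D^2\quad\text{on }\mathcal G_k. \tag{6}$$

Fix $\delta$ and a neighborhood $\mathcal V$ of the identity in $\mathcal O$ so small that $\mathcal H_k=\bigcup_{g\in\mathcal V}g^{-1}\mathcal G_k$ lies in $\mathcal U$. On $\mathcal H_k$ we have $\Phi_\ell\lesssim\varepsilon^2$.

If $gw$ and $g'w$ both belong to $\mathcal G_k$, then (6) gives $g'g^{-1}\in\mathcal O_k(c')$ for a fixed $c'$. By Fubini's theorem and Lemma 4,

$$\mathrm{vol}\,\mathcal H_k\ge\frac{\eta(\mathcal V)\,\mathrm{vol}\,\mathcal G_k}{\eta(\mathcal O_k(c'))}\gtrsim2^{-bf_*}.$$

By (6), the eigenvalues of $G(w)$ determine $k$ up to bounded differences. So each $w$ lies in a bounded number of the sets $\mathcal H_k$. Summing over the $\kappa_j$, and changing $\varepsilon$ by a constant factor, proves the lower bound in (4).

*(Codimension)* The set $\{\Phi_\ell=0\}$ is the union of the sets

$$X_s=\{w:R(w)\subset Z(w),\ \dim R(w)=s\}$$

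over attainable $s$. Consider the pairs $(S,w)$ in which $S$ has dimension $s$, is invariant, contains the columns of $B$, and is killed by $C$. The families $S$ form a compact manifold of dimension $f_2(s)$. For each $S$, the networks $w$ form a linear space of codimension $f_1(s)$.

The forest network shows that the condition $R(w)=S$ holds on a dense open part of this linear space. These pairs are in semialgebraic bijection with $X_s$. Hence $X_s$ has codimension $f(s)$. Its closure contains $w_*$ exactly when some $S\in\mathcal S$ has dimension $s$. Adding the $d$ equations $\theta=\theta^0$ proves statement 3.

*(Global values)* At $\theta^0\oplus0$, the reduced network is zero. Every family is then invariant, and every chain of attainable vectors in $[0,h]$ is realized in $\mathcal S$. By statements 1 and 2, no true parameter has a smaller $\lambda$, or the same $\lambda$ with a larger $m$. A partition of unity on the support of $\psi$ gives statement 4. Q.E.D.

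**Remark 1.** For one vertex and no arrow, $d=r(M+N-r)$ and

$$f(s)=(M-r-s)(H-r-s)+(N-r)s,\qquad 0\le s\le\min(M,H)-r.$$

Statement 4 is then the formula of Aoyagi & Watanabe (2005). Their case $m=2$ is the case of two minimizers.

**Remark 2.** Condition (2) cannot be replaced by the observation of an arbitrary set of paths. For one unit with one loop, the path of length two alone gives $K=(CA^2B)^2$. Then $\lambda=1/4$, while the codimension is one.

## 5 Learning curves of deep networks, recurrent networks and hidden Markov sources

**Corollary 1.** *Consider the deep linear network $y=W_p\cdots W_1W_0x$ with Gaussian noise and a positive definite input moment matrix. Let its layers have widths $H_0=M,H_1,\dots,H_p,H_{p+1}=N$. At a true parameter $w_*$, let $\rho_{ij}$ be the rank of the map from layer $i$ to layer $j$, and put $r=\rho_{0,p+1}$. Then*

$$2\lambda(w_*)=r(M+N-r)+\min\sum_{i=1}^{p+1}(t_{i-1}-t_i)(H_i-t_i).$$

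*The minimum is over integers $M=t_0\ge t_1\ge\cdots\ge t_{p+1}=r$ such that $t_i\le H_i$ and $t_i-t_j\le H_i-\rho_{ij}$ for all $i<j$.*

*Proof.* Take the chain of hidden layers as the graph. Only one path joins an input to an output, so (2) holds.

The map $S\mapsto R+S$ identifies the invariant families between $R\cap Z$ and $Z$ with the invariant families of the whole chain $0,\dots,p+1$ whose end dimensions are $t_0=M$ and $t_{p+1}=r$. In the hidden layers, $t_i=r+s_i$ and $\mu_i(s)=t_{i-1}-t_i$. So $s$ is attainable exactly when $t$ is nonincreasing, and $d+f(s)$ is the displayed expression.

It remains to decide which $t$ occur. The inequalities $t_i-t_j\le H_i-\rho_{ij}$ are necessary, by comparison of kernels.

For sufficiency, use the normal form of a chain of linear maps: there are bases in which each map sends basis vectors to distinct basis vectors or to zero. In layer $i$, keep the images of the vectors already chosen. Complete them to $t_i$ vectors by adding those which are sent to zero earliest.

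If an added vector survives to layer $j$, then exactly $t_i-(H_i-\rho_{ij})\le t_j$ chosen vectors survive to that layer. Otherwise the number of survivors is unchanged. By induction, at most $t_j$ vectors arrive in layer $j$, so the construction can be continued. Q.E.D.

**Corollary 2.** *Take one vertex with $L\ge1$ loops, $M\ge1$ inputs and $N\ge1$ outputs. This is a linear recurrent network whose transition matrix is selected by an input letter. Under the assumptions of statement 4,*

$$2\lambda=r(M+N)+(L-1)Hr+(H-r)\min(M,N).$$

*If $M\ne N$ or $H=r$, then $m=1$. Otherwise $m=2$ for $L\ge2$, and $m=H-r+1$ for $L=1$.*

*Proof.* Every $s\in[0,h]$ is attainable, and

$$f(s)=(L-1)rh+M(h-s)+Ns+(L-1)s(h-s).$$

This function is linear for $L=1$ and strictly concave for $L\ge2$. Also $d=r(M+N)+(L-1)r^2$. Q.E.D.

We now turn to a single dependent sequence, for which (1) is not available.

A *positive hidden Markov source* with $H$ states and $L\ge2$ letters is a tuple $w=(A_1,\dots,A_L)$ of $H\times H$ matrices with positive entries, such that $P=\sum_xA_x$ has column sums one. The entry $A_x(z',z)$ is the probability of moving from $z$ to $z'$ while emitting $x$. If $\pi$ is the stationary vector of $P$, then

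$$p_w(x_1\cdots x_n)=\mathbf 1^TA_{x_n}\cdots A_{x_1}\pi .$$

These sources form an open subset $\mathcal W_H$ of an affine space. A source is *linearly minimal* if the network $(A,\pi,\mathbf 1^T)$ is minimal.

Let $A^0\in\mathcal W_r$. A *split copy* of $A^0$ in $\mathcal W_H$ is a source $A_x=\Xi A^0_x\Pi$. Here $\Pi$ is the $0$–$1$ matrix of a map from the $H$ states onto the $r$ states. The $j$-th column of $\Xi$ is a probability vector which is positive exactly on the states mapped to $j$. Since $\Pi\Xi=1$, a split copy generates the same process, and it equals $A^0\oplus0$ in a suitable basis.

**Theorem 2.** *Let the true source $A^0\in\mathcal W_r$ be linearly minimal, and let $H>r\ge1$. Let $\psi$ be a continuous density with compact support in $\mathcal W_H$, which is positive at a split copy of $A^0$. Then, for one sequence of length $n$,*

$$F(n)=\frac{(L-1)Hr}{2}\log n-\log\log n+O(1).$$

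*Proof.* Put $\lambda=(L-1)Hr/2$ and $h=H-r$. Write $p^0$ for the true law, and put

$$K(w)=\sum_{|\gamma|\le2H}\bigl(p_w(\gamma)-p^0(\gamma)\bigr)^2 .$$

*(Volume)* Let $\mathcal M$ be the manifold of networks $(A,B,C)$ for which $1$ is a simple eigenvalue of $P$ and

$$PB=B,\qquad CP=C,\qquad CB=1.$$

Changes of basis preserve $\mathcal M$ and act transitively on $C$. So near a source, $\mathcal M$ is the product of $\mathcal W_H$ and a factor on which the responses do not depend. We may therefore calculate volumes on $\mathcal M$, and hence on $\mathcal M\cap\Sigma$, with $\Sigma$ as in Lemma 2.

Use $P,A_1,\dots,A_{L-1}$ as the loops. This changes $K$ only by bounded factors. Here $M'=N'=(L-1)r+1$ and $d=(L-1)r^2+2r$. On $\Sigma$ we have $B=\binom{\pi^0}{0}$ and $C=(C_1\ \ 0)$. Neither forest contains the child of its root by $P$, since this child has the same true vector as the root.

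Thus $PB=B$ fixes $r$ coordinates of $\theta$ and makes one column of $B'$ zero. The equations $CP=C$ and $CB=1$ determine the $r$ coordinates $C_1$ analytically and make one row of $C'$ zero. There remain $(L-1)r^2$ coordinates of $\theta$, and a free reduced network with $(L-1)r$ inputs and as many outputs. For this network,

$$f(s)=(L-1)\{rh+s(h-s)\}.$$

Its only minimizers are $s=0$ and $s=h$. Apply (4) at each true parameter in the compact support of $\psi$. We obtain

$$\int_{K\le\varepsilon^2}\psi\,dw\lesssim\varepsilon^{2\lambda}\log(1/\varepsilon). \tag{7}$$

*(Lower bound)* Let $\hat p$ be the vector of empirical frequencies of the words of length at most $2H$. By stationarity, its mean under $w$ is the vector of the $p_w(\gamma)$.

On the support of $\psi$, all entries are bounded below. So the chain forgets its state at a uniform geometric rate, and the Doob martingale of each word count has uniformly bounded increments. Azuma's inequality gives

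$$\mathrm{Prob}_w\{\sqrt n\,|\hat p-p_w|\ge t\}\lesssim e^{-ct^2}.$$

The same bound holds for the true source.

Put $Y=1+\lfloor\sqrt n\,|\hat p-p^0|\rfloor$. For $j\ge1$,

$$\mathrm{Prob}_w\{Y=j\}\lesssim\exp\bigl(-c(\sqrt{nK(w)}-j)_+^2\bigr)\lesssim\exp\bigl(-c\,nK(w)/(2j^2)\bigr).$$

By (7), the probability of $\{Y=j\}$ under the Bayes mixture is $\lesssim j^{2\lambda}n^{-\lambda}\log n$.

The number $F(n)$ is the Kullback information from the true law to the mixture. It does not increase when the sequence is replaced by $Y$. Under the true law, $Y$ has uniformly Gaussian tails, so its entropy and $E\log Y$ are bounded. Therefore

$$F(n)\ge\lambda\log n-\log\log n-O(1).$$

*(Upper bound)* Put $\varepsilon=n^{-1/2}$. In the above coordinates at the split copy, consider the set

$$|\theta-\theta^0|\le\varepsilon,\qquad\|A'\|,\|B'\|,\|C'\|\le\delta,\qquad\|B'\|\,\|C'\|\le\varepsilon,$$

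where $\delta$ is a small constant. Both $B'$ and $C'$ have $(L-1)rh$ free entries. So the corresponding set $\mathcal E$ of sources has prior mass $\gtrsim\varepsilon^{2\lambda}\log(1/\varepsilon)$.

Fix $w\in\mathcal E$ and a sequence of letters. Let $\alpha_i$ be the first block of $A_{x_i}\cdots A_{x_1}B$. The second block starts at zero. Eliminating it gives

$$\alpha_i=A^0_{x_i}\alpha_{i-1}+\sum_{j=1}^i\Delta_{i,j}\alpha_{i-j},$$

where $\Delta_{i,1}=A_{x_i,11}-A^0_{x_i}$ and, for $j\ge2$,

$$\Delta_{i,j}=A_{x_i,12}A'_{x_{i-1}}\cdots A'_{x_{i-j+2}}A_{x_{i-j+1},21}.$$

The entries of the true matrices are bounded below. So for small $\delta$ there is a constant $c_1$ such that, entrywise,

$$|\Delta_{i,j}|\le c_1\varepsilon\,2^{-j}A^0_{x_i}\cdots A^0_{x_{i-j+1}}.$$

Suppose that $2c_1\varepsilon\le1/3$. We claim that the $\alpha_i$ are positive and that

$$|\alpha_i-A^0_{x_i}\alpha_{i-1}|\le2c_1\varepsilon\,A^0_{x_i}\alpha_{i-1}. \tag{8}$$

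Indeed, (8) for the earlier indices gives

$$A^0_{x_i}\cdots A^0_{x_{i-j+1}}\alpha_{i-j}\le(3/2)^{j-1}A^0_{x_i}\alpha_{i-1}.$$

Since $\sum_{j\ge1}2^{-j}(3/2)^{j-1}=2$, the claim follows by induction.

A positive matrix is a strict contraction of Hilbert's projective metric on the positive cone (Birkhoff (1957)). By (8), the distance in this metric from $\alpha_i$ to the true vector $A^0_{x_i}\cdots A^0_{x_1}\pi^0$ is $O(\varepsilon)$, uniformly in $i$ and in the letters. Also $p_w(x_1\cdots x_i)=C_1\alpha_i$, with $C_1=\mathbf 1^T+O(\varepsilon)$. Hence

$$p_w(x_i|x_1\cdots x_{i-1})=p^0(x_i|x_1\cdots x_{i-1})(1+O(\varepsilon)).$$

Both conditional laws have total mass one, so their Kullback information is $O(\varepsilon^2)$. The Kullback information of the whole sequence is therefore $O(n\varepsilon^2)=O(1)$ on $\mathcal E$. Restrict the mixture to $\mathcal E$ and apply Jensen's inequality:

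$$F(n)\le-\log\int_{\mathcal E}\psi\,dw+O(1)\le\lambda\log n-\log\log n+O(1).$$

Q.E.D.

## 6 Discussion and Conclusion

For path-observed linear networks, both invariants of the zeta function are determined by the invariant subspaces of the parameter. The quadratic function found for reduced rank regression is the one-vertex case of a codimension formula valid on every graph.

The proof also explains the order $m$. Different components of smallest codimension can be used at different scales, but only if their subspaces are nested. Each change from one component to the next can occur at about $\log n$ scales. The order is therefore the size of a chain of components, which can be smaller than the number of components.

For the sources of Theorem 2, half the number of parameters is $H(LH-1)/2$, which is quadratic in $H$. The true coefficient $(L-1)Hr/2$ is linear in $H$. Each additional redundant state costs $\frac12(L-1)r\log n$ to leading order.

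Three cases are not covered. The first is a network in which only a sum of responses along different paths is observed, as with trainable skip connections. The second is the smaller hidden Markov model in which the emitted letter depends on one state alone. The third is a prior for hidden Markov sources whose support reaches zero transition probabilities.

## References

[1] Aoyagi, M. (2024). Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks* **172** 106132.

[2] Aoyagi, M. and Watanabe, S. (2005). Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* **18** 924-933.

[3] Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression (2026). Preprint, arXiv:2612.21638.

[4] Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** 219-227.

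[5] Engel, J. and Reineke, M. (2009). Smooth models of quiver moduli. *Math. Z.* **262** 817-848.

[6] Gassiat, E. and Rousseau, J. (2014). About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* **20** 2039-2075.

[7] Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Math.* **79** 109-326.

[8] Kalman, R. E. (1963). Mathematical description of linear dynamical systems. *J. SIAM Control* **1** 152-192.

[9] Lau, E., Furman, Z., Wang, G., Murfet, D. and Wei, S. (2023). The local learning coefficient: a singularity-aware complexity measure. arXiv:2308.12108.

[10] Le Bruyn, L. and Procesi, C. (1990). Semisimple representations of quivers. *Trans. Amer. Math. Soc.* **317** 585-598.

[11] Lehalleur, S. P. and Rimányi, R. (2024). Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.

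[12] Liu, C.-C. and Narayan, P. (1994). Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. *IEEE Trans. on Information Theory* **40** 1167-1180.

[13] Mustață, M. (2002). Singularities of pairs via jet schemes. *J. Amer. Math. Soc.* **15** 599-615.

[14] Muta, A. and Imaizumi, M. (2026). Singularity-induced local complexity for high-dimensional learning models. arXiv:2611.02428.

[15] Schützenberger, M. P. (1961). On the definition of a family of automata. *Information and Control* **4** 245-270.

[16] Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation* **13** 899-933.

[17] Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.

[18] Yamazaki, K. and Watanabe, S. (2005). Algebraic geometry and stochastic complexity of hidden Markov models. *Neurocomputing* **69** 62-84.
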